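# Finite Block Length Achievability and Converse Bounds for Low Probability of Detection Communication over General Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low probability of detection (LPD) communication, a message must be decoded reliably while an adversary can hardly tell that anything was sent. Letzepis derived a finite block length achievability bound for this problem from Gallager's coding theorem. This paper strengthens that bound and proves a converse of the same form for arbitrary memoryless channels with densities. The converse holds at every block length, for detection probability at most $0.1$ and decoding error probability $\epsilon\le10^{-3}$. The leading terms of the two bounds differ by a factor of at most an absolute constant times $\log(1/\epsilon)$. The factor is bounded in $\epsilon$ if the receiver's output distributions overlap uniformly. Under regularity conditions, the least block length is also found with its exact constant. This second result applies when both probabilities tend to zero and the message length exceeds a channel-dependent multiple of $\log(1/\epsilon)$.

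## I. Introduction

A transmitter may need to conceal the existence of a message as well as its content. The natural measure of concealment is the variational distance between the adversary's observations with and without transmission, since it determines the performance of the best detector. The problem is to find how much information can be sent when this distance, the decoding error probability and the block length are all prescribed.

Bash et al. [2] established the square-root law (SRL): on additive white Gaussian noise (AWGN) channels, the amount of covert information grows as $\sqrt n$ in $n$ channel uses. Wang et al. [3] and Bloch [4] found the constant under a relative entropy constraint, and Bouette et al. [5] treated general additive noise. Relative entropy obeys a chain rule, which reduces its converses to a single letter. Variational distance does not, and has been handled one channel class at a time. For binary-input discrete channels, Tahmasbi and Bloch [6] found the first-order term and Zhang et al. [7] recently found the second-order term. Gaussian channels are treated in [8], [9]. Error exponents are studied in [10] for binary-input channels and in [11] for the binary symmetric channel (BSC). Letzepis [1, Theorem 2] gave an achievability bound for general alphabets and finite block lengths. It comes with no converse, and it is vacuous when the adversary's chi-squared distance is infinite.

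This paper improves that theorem and supplies a converse in the same generality. After the preliminaries of Section II, Section III reduces the LPD constraint on an arbitrary code to a single-letter constraint, without assumptions on the adversary's channel. Section IV uses this reduction to prove the main result, Theorem 2, whose two sides differ only by the factor described in the abstract. To the author's knowledge, no such converse was previously available. For regular channels, Theorem 5 then gives the exact asymptotic block length, provided both probabilities vanish and the message is long enough. The optimal scheme selects its non-innocent letter secretly and uses a different Gallager parameter for each letter. Section V evaluates the asymptotic peak rate of the BSC and of the peak-limited AWGN channel. It also finds the order of growth for two channels that violate the SRL.

## II. Preliminaries

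A transmitter (Tx) is linked by memoryless channels to a receiver (Rx) and a detector (Dx). An input $x\in\mathcal X$ produces the output distribution $P_x$ at the Rx and $Q_x$ at the Dx. The alphabets are arbitrary measurable spaces. Each channel has a jointly measurable density with respect to a σ-finite measure, and the same symbol denotes a distribution and its density. The innocent symbol $x_0$ produces $P_0$ and $Q_0$. For a word $\mathbf x$, the product distributions are $P_{\mathbf x}$ and $Q_{\mathbf x}$. For an input distribution $p$, let $Q_p=\int Q_x\,p(dx)$ and let $I(p)$ be the mutual information of the Rx's channel. Logarithms are natural.

As in [1], the code book is random. The Tx and Rx know its realisation, and the Dx knows only its distribution. Here that distribution is arbitrary, so the converses also cover deterministic codes and keys of any length. Let $\mathbf X$ be the code word of a uniform message in $\{1,\dots,M\}$, and let $\mathcal D$ be the decoding set of that message. For $0<\delta,\epsilon<1$, an $(n,M,\delta,\epsilon)$ code satisfies

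$$d_{\rm TV}(\mathbb E[Q_{\mathbf X}],Q_0^n)\le\delta,\qquad \mathbb E[P_{\mathbf X}(\mathcal D^c)]\le\epsilon,$$

where $d_{\rm TV}$ is half the $L^1$ distance. Thus $\delta$ and $\epsilon$ are the $\epsilon_{\rm det}$ and $\epsilon_{\rm dec}$ of [1]. Decoding sets are disjoint, so every fixed distribution $R$ on the Rx's alphabet satisfies

$$\mathbb E[R^n(\mathcal D)]\le1/M.\tag{1}$$

Let $M^*(n,\delta,\epsilon)$ be the supremum of the feasible $M$, and let $n^*(M,\delta,\epsilon)$ be the least feasible $n$. Padding with $x_0$ shows that every $n\ge n^*$ is feasible. Throughout,

$$k=\log M,\qquad b=\log(1/\epsilon).$$

## III. Detection Error Probability

The chi-squared distance used in [1] can be dominated by outputs too rare to appear in $n$ observations. Such outputs can be charged separately by defining

$$\Delta_n(p)=\inf_{Q'}\Big\{n\,d_{\rm TV}(Q_p,Q')+\tfrac12\sqrt{(1+\chi^2(Q'\|Q_0))^n-1}\Big\},\tag{2}$$

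where $Q'$ ranges over probability distributions.

A dual quantity is also needed. Let $\|\cdot\|_2$ be the norm of $L^2(Q_0)$. Let $\mathcal F_B$ be the set of functions with $\mathbb E_{Q_0}f=0$, $\|f\|_2\le1$ and $|f|\le B$. For a finite measure $\mu$ on $\mathcal X$, put

$$\|\mu\|_B=\sup_{f\in\mathcal F_B}\iint f\,dQ_x\,\mu(dx).\tag{3}$$

Mass at $x_0$ does not affect (3). Moreover $\|p\|_B^2\le\chi^2(Q_p\|Q_0)$, and $\|\mu\|_B\le\eta^{-1}\|\mu\|_{\eta B}$ for $0<\eta\le1$.

**Lemma 1.** *For every $p$, $d_{\rm TV}(Q_p^n,Q_0^n)\le\Delta_n(p)$. If $\|p\|_{\sqrt n}\le s/\sqrt n$ with $0<s\le1$, then $\Delta_n(p)\le3s$.*

*Proof.* For the first claim, apply the triangle inequality through $Q'^n$. Then use subadditivity of $d_{\rm TV}$, the bound $d_{\rm TV}\le\frac12\sqrt{\chi^2}$, and multiplicativity of $1+\chi^2$.

The second claim uses a clipped likelihood ratio, a device due to Huber [14]. Let $r$ be $Q_p/Q_0-1$ clipped to $[-s/2,s/2]$, with $r=s/2$ where $Q_0=0$. Put $h=r-\mathbb E_{Q_0}r$ and $\nu=Q_p-(1+r)Q_0$. Wherever $\nu\ne0$, one has $r=(s/2)\operatorname{sgn}\nu$. Since $h/\max\{\|r\|_2,s/\sqrt n\}\in\mathcal F_{\sqrt n}$,

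$$\|r\|_2^2+\frac s2\int|\nu|=\int h\,dQ_p\le\frac s{\sqrt n}\max\Big\{\|r\|_2,\frac s{\sqrt n}\Big\}.$$

Hence $\|r\|_2^2\le s^2/n$ and $\int|\nu|\le2s/n$. As $|h|\le1$, $Q'=(1+h)Q_0$ is a probability distribution, and $\chi^2(Q'\|Q_0)\le s^2/n$. Also $Q_p-Q'=\nu-(\int\nu)Q_0$, so $d_{\rm TV}(Q_p,Q')\le2s/n$. Therefore $\Delta_n(p)\le2s+\frac12(e^{s^2}-1)^{1/2}\le3s$. ∎

The variational distance between product distributions is known up to universal constants [12], and averaging their marginals increases it by at most a constant factor [13]. A code, however, induces a mixture of products, and then averaging fails. For example, a Tx that sends a conspicuous word with probability $\delta$, and is otherwise silent, meets the LPD constraint. Independent letters drawn from its average marginal are easily detected. The next lemma shows that a suitably *reweighted* average satisfies a single-letter constraint and still accounts for most code words.

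**Lemma 2.** *Let $\mathbf X$ be any random word with $d_{\rm TV}(\mathbb E[Q_{\mathbf X}],Q_0^n)\le\delta$, and let $0<\eta\le10^{-2}$. There is a measure $\mu$ on $\mathcal X$, of mass at most $\pi n/2$, such that*

$$\|\mu\|_{\eta\sqrt n}\le(1+6\sqrt\eta)\sqrt{2\pi n}\,\delta\tag{4}$$

*and, for every measurable $g\ge0$ and every $\theta>0$,*

$$\int g\,d\mu\ge\theta\Big[1-5\eta-\frac\pi2\delta-\frac\pi2\Pr\Big\{\sum_{i=1}^ng(X_i)<\theta\Big\}\Big].\tag{5}$$

*Proof.* See Appendix A. ∎

The proof builds a detector from two tools of Stein's method [15]: leave-one-out sums, and the solution of Stein's equation for the sign function. The error in (4) is multiplicative, so the lemma remains useful however small $\delta$ is.

## IV. LPD Achievability and Converse Bounds

Both achievability bounds below rest on the following result.

**Theorem 1** (Gallager [16]). *Draw $M$ code words of length $n$ with independent letters of distribution $p$. For $0<\rho\le1$, the average error probability of maximum likelihood decoding is at most $(M-1)^\rho e^{-n\mathcal E_0(\rho,p)}$, where*

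$$\mathcal E_0(\rho,p)=-\log\int\Big(\int P_x(y)^{\frac1{1+\rho}}p(dx)\Big)^{1+\rho}dy.$$

Define

$$\Gamma_\rho(n,\delta)=\sup_{p:\,\Delta_n(p)\le\delta}n\,\mathcal E_0(\rho,p),\qquad \beta=1-\sup_{x,x'}d_{\rm TV}(P_x,P_{x'}).$$

The number $\beta$ is the least overlap between two of the Rx's output distributions. It may be zero.

**Theorem 2.** *For every pair of channels and all $n,\delta,\epsilon$,*

$$\log M^*(n,\delta,\epsilon)\ge\sup_{0<\rho\le1}\frac{\Gamma_\rho(n,\delta)+\log\epsilon}{\rho}.\tag{6}$$

*Conversely, if $\delta\le0.1$ and $\epsilon\le10^{-3}$, every $(n,M,\delta,\epsilon)$ code with $M\ge2$ satisfies*

$$\log M\le\sup_{0<\rho\le1}\frac{K\,\Gamma_\rho(n,\delta)+\log\epsilon}{\rho},\qquad K=C\log\frac{2e}{\max\{\beta,\epsilon\}},\tag{7}$$

*where $C$ is an absolute constant.*

*Proof.* Lemma 1 and Theorem 1 give (6). For (7), see Appendix B. ∎

Bound (6) is never below that of [1, Theorem 2]. That theorem uses a sparse $p$ for which $z=n\chi^2(Q_p\|Q_0)$ satisfies $ze^z\le4\delta^2$, together with a lower bound on $\mathcal E_0(\rho,p)$ [1, Lemma 2]. Taking $Q'=Q_p$ in (2) shows that this $p$ has $\Delta_n(p)\le\delta$.

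The factor $K$ does not depend on $n$, $M$, $\delta$ or the Dx's channel. For fixed $\epsilon$ it is bounded over all Rx channels too. The proof gives $C=6.4\times10^7$, with no attempt at optimisation.

The logarithm in $K$ cannot be removed. Let all $Q_x$ be equal, and let the Rx have a BSC with crossover probability $\beta/2\le1/8$. Then $\Gamma_\rho\le n\log2$, so (7) forces $K\ge b/(n\log2)$. A repetition code with $M=2$ needs only $n=1$ if $\beta\le\epsilon$, and $n=O(b/\log(1/\beta))$ otherwise.

The following form is convenient in applications.

**Corollary 1.** *Let $\delta\le0.1$, $\epsilon\le10^{-3}$, $M\ge2$, and $\mathcal P=\{p:\|p\|_{\sqrt n}\le\delta/(3\sqrt n)\}$. An $(n,M,\delta,\epsilon)$ code exists if $\log(M/\epsilon)\le n\mathcal E_0(1,p)$ for some $p\in\mathcal P$. It exists only if $\log(M/\epsilon)\le KnI(p)$ for some $p\in\mathcal P$.*

*Proof.* Sufficiency follows from Lemma 1 and Theorem 1. For necessity, Appendix B produces $p\in\mathcal P$ and $\rho\in(0,1]$ with $Kn\mathcal E_0(\rho,p)\ge\rho k+b$. Now use $\mathcal E_0(\rho,p)\le\rho I(p)$ [16]. ∎

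Exact constants require a better ensemble than independent letters. Define

$$\lambda_x(\alpha)=-\log\int P_x^\alpha P_0^{1-\alpha},\qquad d_x=\lambda_x(\tfrac12),\qquad h_x=\frac{Q_x}{Q_0}-1,$$

where $\alpha$ plays the role of $1/(1+\rho)$. The next bound uses pulse-position modulation (PPM), introduced to covert communication by Bloch and Guha [17]. Its exponent per pulse is that of orthogonal signalling, as in Gallager's analysis of energy-limited channels [18]. The added ingredient is that the letter, the number of pulses and $\alpha$ are drawn at random as part of the secret code book.

**Theorem 3.** *Take finitely many letters $x_j$ for which $v_j=\chi^2(P_{x_j}\|P_0)$ and $\chi^2(Q_{x_j}\|Q_0)$ are finite. Take a probability vector $(\pi_j)$, integers $1\le N_j\le n$ and numbers $\alpha_j\in[\frac12,1)$. Put*

$$l_j=\lfloor n/N_j\rfloor,\qquad z_j=N_j\|h_{x_j}\|_2^2/l_j,\qquad H=\sum_j\pi_jN_jh_{x_j}.$$

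*An $(n,M,\delta,\epsilon)$ code exists whenever*

$$\log M\le\min_j\Big\{\frac{N_j\lambda_{x_j}(\alpha_j)+\alpha_j\log\epsilon}{1-\alpha_j}-\frac{N_jv_j}{l_j}\Big\},\tag{8}$$

$$\delta\ge\frac1{2n}\mathbb E_{Q_0^n}\Big|\sum_{i=1}^nH(W_i)\Big|+\frac12\sum_j\pi_j\sqrt{e^{z_j}-1-z_j}.\tag{9}$$

*Proof.* See Appendix C. ∎

For a nonnegative function $g$ on $\mathcal X$, let

$$\Lambda[g]=\sup_p\frac{\int g\,dp}{\sqrt{\chi^2(Q_p\|Q_0)}},$$

where $p$ ranges over the finitely supported distributions on $\mathcal X\setminus\{x_0\}$, assumed nonempty. Write $d$ for the function $x\mapsto d_x$.

**Definition 1** (Regular channels). A pair of channels is *regular* if the following conditions hold for some $A<\infty$.

- **(R1)** For each $x\ne x_0$, the distributions $P_x$ and $P_0$ are distinct and mutually absolutely continuous, $\chi^2(P_x\|P_0)<\infty$, and $|\lambda_x''|\le Ad_x$ on $(0,1)$.
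- **(R2)** Each $\chi^2(Q_x\|Q_0)$ is finite, and $\Lambda[d]<\infty$.
- **(R3)** There is a finite-dimensional subspace $\mathcal V\subset L^2(Q_0)$ with $\operatorname{dist}(h_x,\mathcal V)\le Ad_x$ for all $x$.

For finite alphabets and positive transition probabilities, these conditions hold whenever $P_x\ne P_0$ for all $x\neq x_0$ and $Q_0$ is not a mixture of the other $Q_x$. Section V gives examples with infinite alphabets.

Under (R1), for $M\ge2$, define

$$\kappa(x)=\max_{\frac12\le\alpha\le1}\frac{\lambda_x(\alpha)}{(1-\alpha)k+\alpha b},\qquad \bar\kappa(x)=\max_{0\le\alpha\le1}\frac{\lambda_x(\alpha)}{(1-\alpha)k+\alpha b}.\tag{10}$$

By (8), about $1/\kappa(x)$ pulses of the letter $x$ suffice to carry the message.

**Theorem 4.** *Assume (R1), and let $0<\eta\le10^{-2}$. Suppose that $f\in\mathcal F_{\eta\sqrt n}$ and $\sigma>0$ satisfy $\sigma\int f\,dQ_x\ge\min\{\bar\kappa(x),1\}$ for all $x$. Then every $(n,M,\delta,\epsilon)$ code with $M\ge2$ satisfies*

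$$\sqrt{2\pi n}\,\delta\sigma\ge1-C_A\big(\sqrt\eta+\delta+\min\{k,b\}^{-1/3}\big),\tag{11}$$

*where $C_A$ depends only on $A$.*

*Proof.* See Appendix D. ∎

Theorems 3 and 4 meet in the limit.

**Theorem 5.** *Fix a regular pair of channels. Let $\delta\to0$, $\epsilon\to0$ and $M\to\infty$ at arbitrary relative speeds. Then*

$$\frac{1-o(1)}{2\pi\delta^2\Lambda[\bar\kappa]^2}\le n^*(M,\delta,\epsilon)\le\frac{1+o(1)}{2\pi\delta^2\Lambda[\kappa]^2}.\tag{12}$$

*The two sides are asymptotically equal if $b/k\to0$, or if $k\ge\omega b$, where*

$$\omega=\sup_{x\ne x_0}\frac{2d_x-\lambda_x'(\frac12)}{2d_x+\lambda_x'(\frac12)}.$$

*The number $\omega$ is finite when $\mathcal X$ is finite.*

*Proof.* See Appendix E. ∎

In [1, Corollary 3] the achievable rate was found to peak at a finite block length. For a class of channels, the peak of the optimal rate can now be identified.

**Corollary 2.** *Consider a regular pair with $\beta>0$ and $\lambda_x(\alpha)\le4\alpha(1-\alpha)d_x$ for all $x$ and $0\le\alpha\le1$. As $\delta,\epsilon\to0$,*

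$$\sup_n\frac{\log M^*(n,\delta,\epsilon)}n\sim\frac{2\pi\delta^2\Lambda[d]^2}{\log(1/\epsilon)},\tag{13}$$

*and $M=\lceil1/\epsilon\rceil$ attains this rate asymptotically.*

*Proof.* The left side equals $\sup_Mk/n^*$. For $M=\lceil1/\epsilon\rceil$, the bound $\kappa\ge2d/(k+b)$ and (12) give the lower bound.

For the upper bound, it suffices to treat sequences along which $M\to\infty$ or $M$ is bounded. In the first case, $(1-\alpha)k+\alpha b\ge2\sqrt{\alpha(1-\alpha)kb}$ gives $\bar\kappa\le d/\sqrt{kb}$, and (12) applies.

In the second case, use $I(p)\le\int D(P_x\|P_0)\,dp\le4\int d_x\,dp$, which follows from $D(P_x\|P_0)=\lim_{\alpha\to1}\lambda_x(\alpha)/(1-\alpha)$. Rescaling the bounded function $f'$ of Appendix E gives $f\in\mathcal F_1$ with $\int f\,dQ_x\ge c\,d_x$ for some $c>0$. Corollary 1 then yields $b=O(\delta\sqrt{n^*})$. The rate is $O(\delta^2/b^2)$, which is negligible. ∎

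## V. LPD Communication Examples

### A. Binary Symmetric Channel

Let the crossover probabilities be $e_R,e_D\in(0,\frac12)$. This pair is regular, with $\omega=1$ and $\beta>0$. With $a=\frac12\log\frac{1-e_R}{e_R}$,

$$\lambda_1(\alpha)=\log\cosh a-\log\cosh((2\alpha-1)a).$$

Concavity of $y\mapsto\log\cosh\sqrt y$ gives $\lambda_1(\alpha)\le4\alpha(1-\alpha)d_1$. By Corollary 2, the peak rate is asymptotic to

$$\frac{2\pi\delta^2d_1^2}{\log(1/\epsilon)}\cdot\frac{e_D(1-e_D)}{(1-2e_D)^2},\qquad d_1=-\tfrac12\log\big(4e_R(1-e_R)\big).$$

This exceeds the peak obtained from [1] at $\rho=1$ by the factor $\frac\pi2d_1^2/(1-e^{-d_1})^2$. For $e_R=0.1$ the factor is about $2.56$.

### B. AWGN Channel

Let the noise variances be $\sigma_R^2$ and $\sigma_D^2$. Let $x_0=0$ and $|x|\le x_{\max}$, for any fixed $x_{\max}>0$. Then $\lambda_x(\alpha)=\alpha(1-\alpha)x^2/(2\sigma_R^2)$, so (R1) holds, $\omega=1$ and $\beta>0$. Condition (R3) holds with $\mathcal V$ spanned by $w\mapsto w$, since the squared distance is $e^y-1-y$ with $y=x^2/\sigma_D^2$.

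The Cauchy–Schwarz inequality, applied to $w^2-\sigma_D^2$, gives $\Lambda[x^2]\le\sqrt2\sigma_D^2$. Equiprobable inputs $\pm a$ have chi-squared distance $\cosh(a^2/\sigma_D^2)-1$, and letting $a\to0$ gives equality. Hence the pair is regular. For $M\ge1/\epsilon$, Theorem 5 reads

$$\Big(\sqrt{\log M}+\sqrt{\log(1/\epsilon)}\Big)^2\sim\sqrt{\pi n^*}\,\delta\,\frac{\sigma_D^2}{\sigma_R^2}.$$

The peak rate is asymptotic to $\pi\delta^2\sigma_D^4/(16\sigma_R^4\log(1/\epsilon))$, which is $\pi/2$ times the value in [1, Theorem 4].

### C. A Channel That Needs Two Gallager Parameters

Let $\mathcal X=\{0,1,2\}$ and $x_0=0$. The Rx observes a Poisson variable of mean $e^x$. The Dx observes a standard Gaussian vector in $\mathbb R^2$, shifted by the $x$th unit vector when $x\ne0$. This pair is regular and $h_1\perp h_2$, so

$$\Lambda[g]^2=\frac{g(1)^2+g(2)^2}{e-1},\qquad\lambda_x(\alpha)=\alpha e^x+1-\alpha-e^{\alpha x}.$$

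For $M=1/\epsilon$, the unique maximiser in (10) is $\frac1x\log\frac{e^x-1}x$, about $0.541$ for $x=1$ and $0.581$ for $x=2$. Both exceed $\frac12$, so $\kappa=\bar\kappa$ and (12) is exact. Because they differ, imposing a common $\alpha$ in (10) gives a strictly smaller value of $\Lambda$.

### D. Channels That Violate the SRL

Let $\delta\le0.1$, $\epsilon\le10^{-3}$ and $M\ge2$. Say that the *threshold* is $T(n,\delta)$ if codes exist when $\log(M/\epsilon)\le c_1T$ and do not exist when $\log(M/\epsilon)>c_2T$. The positive constants $c_1,c_2$ may depend only on the channels. Both examples have $\beta>0$, so $K$ is bounded.

*A fading adversary.* Let $\mathcal X=\{0,1\}$, and let the Rx have the BSC of Section V-A. The Dx observes an exponential variable of mean $1+sx$ with $s>1$, as in non-coherent Rayleigh fading. The assumptions of [1] hold, but $\chi^2(Q_1\|Q_0)=\infty$ and its bound is vacuous.

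For $f\in\mathcal F_{\sqrt n}$, split $\int f\,dQ_1$ at $w=\log n$. Cauchy–Schwarz below this point and $|f|\le\sqrt n$ above it give $O(n^{1/2-1/(1+s)})$. The function $f=\sqrt n\,(\mathbf 1\{w>\log2n\}-\frac1{2n})$ attains this order. Thus $p\in\mathcal P$ exactly when $p(1)$ is at most a quantity of order $\delta n^{-s/(1+s)}$. Moreover $I(p)\le p(1)D(P_1\|P_0)$, and $\mathcal E_0(1,p)\ge p(1)(1-e^{-d_1})$ for $p(1)\le\frac12$. By Corollary 1 the threshold is

$$T=\delta\,n^{1/(1+s)}.$$

*A receiver with bounded noise.* Let $\mathcal X=[-1,1]$ and $x_0=0$. The Dx has standard Gaussian noise, and the Rx has additive noise uniform on $[-2,2]$. Equiprobable inputs $\pm a$ with $a^2=\delta/(3\sqrt n)$ lie in $\mathcal P$, because $\cosh a^2-1\le a^4$. They give $\mathcal E_0(1,p)=-\log(1-a/4)\ge a/4$.

Conversely, $f=\frac12(e^{-1/2}-\cos w)\in\mathcal F_1$ has $\int f\,dQ_x\ge x^2/8$. So every $p\in\mathcal P$ has $\mathbb E_pX^2\le3\delta/\sqrt n$. If $F$ is the distribution function of $p$ and $H_2$ is the binary entropy, then $I(p)=\frac14\int H_2(F(t))\,dt$. By Chebyshev's inequality this is $O((\mathbb E_pX^2)^{1/2})$. The threshold is therefore

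$$T=\sqrt\delta\,n^{3/4}.$$

## VI. Conclusion

This paper reduced the LPD constraint on an arbitrary code to a single-letter constraint. For $\delta\le0.1$ and $\epsilon\le10^{-3}$, it follows that a strengthened form of Letzepis's bound is optimal up to the factor $K$, at every block length and for every memoryless channel with densities. For regular channels, a secret choice among PPM code books attains the least block length asymptotically, when $\delta,\epsilon\to0$ and the message is long enough.

Three limitations remain. The constant $C$ is too large for numerical design. The bounds in (12) need not agree when $k<\omega b$. Finally, Theorem 5 is a first-order result for $\delta\to0$, so it does not replace the fixed-$\delta$ expansions of [6], [7] for binary-input channels.

## Appendix A: Proof of Lemma 2

Let $\mathcal M$ be the convex set of measures that have mass at most $\pi n/2$ and satisfy (5) for all $g$ and $\theta$. A suitable $\mu\in\mathcal M$ is first constructed for each $f\in\mathcal F_{\eta\sqrt n}$. A minimax argument then removes the dependence on $f$.

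*The detector.* Put $\phi_0=\sqrt{\pi/2}$ and

$$\phi(s)=\int_0^\infty e^{-|s|u-u^2/2}du,\qquad r(s)=\int_0^\infty u\,e^{-|s|u-u^2/2}du.$$

Then $0<\phi\le\phi_0$, $\phi$ decreases in $|s|$, and $|s|\phi(s)+r(s)=1$. Away from zero, $|\phi'|=r\le1$. The function $r$ is $\phi_0$-Lipschitz. For a standard Gaussian $Z$, direct integration gives $\mathbb E\phi(Z)=1/\phi_0$.

Let $\zeta=\sqrt\eta$. Let $\vartheta$ equal $1$ on $(-\infty,1+\zeta]$, equal $0$ on $[1+2\zeta,\infty)$, and be linear in between. From the Dx's observations $W_i$, form

$$\xi_i=\frac{f(W_i)}{\sqrt n},\qquad S=\sum_i\xi_i,\qquad V=\sum_i\xi_i^2,$$

$$\Phi_i=\phi(S-\xi_i)\,\vartheta(V-\xi_i^2),\qquad\psi=\sum_i\xi_i\Phi_i.$$

Note that $|\xi_i|\le\eta$ and that $\Phi_i$ does not depend on $W_i$.

*The statistic $\psi$ is bounded.* If $V>1+3\zeta$, every $\Phi_i$ vanishes. Otherwise, the inequality $|\phi(S-\xi_i)-\phi(S)|\le|\xi_i|(r(S)+\phi_0\eta/2)$ gives

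$$\Big|\sum_i\xi_i\phi(S-\xi_i)\Big|\le|S|\phi(S)+V\big(r(S)+\tfrac12\phi_0\eta\big)\le(1+3\zeta)\big(1+\tfrac12\phi_0\eta\big).$$

Replacing each $\vartheta(V-\xi_i^2)$ by $\vartheta(V)$ changes $\psi$ by at most $\phi_0\sum_i|\xi_i|^3/\zeta\le\phi_0\zeta(1+3\zeta)$. Since $\zeta\le0.1$,

$$|\psi|\le c_\eta:=(1+3\zeta)(1+2\zeta)<1+6\zeta.$$

*The measure.* Define

$$\mu(E)=\phi_0\,\mathbb E\sum_i\Phi_i\mathbf 1\{X_i\in E\},$$

where the expectation is taken under transmission. Its mass is at most $\phi_0^2n=\pi n/2$. Given $\mathbf X$, the variables $\xi_i$ and $\Phi_i$ are independent. They are also independent under $Q_0^n$, so $\mathbb E_{Q_0^n}\psi=0$. The LPD constraint now gives

$$\iint f\,dQ_x\,\mu(dx)=\phi_0\sqrt n\,\mathbb E\psi\le2\phi_0\sqrt n\,c_\eta\delta=c_\eta\sqrt{2\pi n}\,\delta.\tag{14}$$

*The measure lies in $\mathcal M$.* Every $\Phi_i$ is at least

$$\Phi=(\phi(S)-\eta)^+\,\mathbf 1\{V\le1+\zeta\}\in[0,\phi_0].$$

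Under $Q_0^n$, $V$ has mean $\sigma^2\le1$ and variance at most $\eta^2$. So $V>1+\zeta$ with probability at most $\eta$.

Goldstein [20] proved that a sum of independent centred variables $\xi_i$, of total variance $\sigma^2>0$, is within Wasserstein distance $\sigma^{-2}\sum_i\mathbb E|\xi_i|^3$ of $\sigma Z$. Here that bound is at most $\eta$. Since $\phi$ is 1-Lipschitz,

$$\mathbb E_{Q_0^n}\phi(S)\ge\mathbb E\phi(\sigma Z)-\eta\ge1/\phi_0-\eta,$$

which is also true when $\sigma=0$. Thus $\mathbb E_{Q_0^n}\Phi\ge1/\phi_0-(2+\phi_0)\eta$. Passing to the distribution under transmission costs at most $\phi_0\delta$, so $\phi_0\mathbb E\Phi\ge1-5\eta-\frac\pi2\delta$. Inequality (5) follows from

$$\int g\,d\mu\ge\phi_0\,\mathbb E\Big[\Phi\sum_ig(X_i)\Big]\ge\theta\Big[\phi_0\mathbb E\Phi-\phi_0^2\Pr\Big\{\sum_ig(X_i)<\theta\Big\}\Big].$$

*Minimax.* Fan's theorem [21] permits the exchange of $\max_f$ and $\inf_\mu$ when both sets are convex, the set of $f$ is compact, and the objective is affine in each variable and continuous in $f$. The set $\mathcal F_{\eta\sqrt n}$ is convex and weak-\* compact in $L^\infty$ of the Dx's dominating measure. The left side of (14) is weak-\* continuous in $f$, because $\int Q_x\,\mu(dx)$ is integrable. Hence

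$$\inf_{\mu\in\mathcal M}\|\mu\|_{\eta\sqrt n}\le c_\eta\sqrt{2\pi n}\,\delta.$$

As $c_\eta<1+6\sqrt\eta$, some $\mu\in\mathcal M$ satisfies (4). ∎

## Appendix B: Proof of the Converse in Theorem 2

*The input distribution.* Apply Lemma 2 with $\eta=10^{-3}$. Then $\|\mu\|_{\sqrt n}\le10^3\|\mu\|_{\eta\sqrt n}\le3000\,\delta\sqrt n$. Let $p$ be $10^{-4}\mu/n$, completed to a probability distribution by mass at $x_0$. That mass is at least $\frac12$, and $\|p\|_{\sqrt n}\le0.3\,\delta/\sqrt n$. Thus $p\in\mathcal P$, and Lemma 1 gives $\Delta_n(p)\le\delta$.

Set

$$\rho=\min\{1,b/k\},\qquad\alpha=\frac1{1+\rho},\qquad\ell=\log\frac{2e}{\max\{\beta,\epsilon\}}.$$

Write $\mathcal E_0=\mathcal E_0(\rho,p)$. Define the probability density $R$ and the affinity $a(x)\le1$ by

$$R=e^{\mathcal E_0}\Big(\int P_x^\alpha\,p(dx)\Big)^{1+\rho},\qquad a(x)=\int P_x^\alpha R^{1-\alpha}.$$

Substitution gives $\int a\,dp=e^{-\alpha\mathcal E_0}$. Therefore

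$$n\mathcal E_0\ge n\int(1-a)\,dp\ge10^{-4}\int(1-a)\,d\mu.\tag{15}$$

Also $R\ge2^{-(1+\rho)}P_0$, so $a(x)\ge\frac12\int\min\{P_x,P_0\}\ge\beta/2$.

*An elementary inequality.* For numbers $a_i\in[\beta/2,1]$,

$$\prod_ia_i\le2\sqrt{40\epsilon}\quad\Longrightarrow\quad\sum_i(1-a_i)\ge\frac b{8\ell}.\tag{16}$$

Indeed, $2\sqrt{40\epsilon}\le\epsilon^{1/8}$ for $\epsilon\le10^{-3}$. The numbers $a_i'=\max\{a_i,\epsilon\}$ still have product at most $\epsilon^{1/8}$. They satisfy $-\log a_i'\le(1-a_i')(1-\log a_i')\le(1-a_i)\ell$, and summing proves (16).

*Code words are far from $R$.* Call a message in a given code book *reliable* if its conditional error probability is at most $40\epsilon$. The transmitted message is unreliable with probability at most $1/40$. The claim is that

$$\Pr\Big\{\sum_i(1-a(X_i))<\frac b{32\ell}\Big\}\le\frac12+\frac1{40}.\tag{17}$$

Suppose first that $k\ge b$. Then $\alpha\ge\frac12$ and $(1-\alpha)k\ge b/2$. By (1), $R^n(\mathcal D)>2/M$ with probability at most $\frac12$. For a reliable message with $R^n(\mathcal D)\le2/M$, Hölder's inequality on $\mathcal D^c$ and on $\mathcal D$ gives

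$$\prod_ia(X_i)\le P_{\mathbf X}(\mathcal D^c)^\alpha+R^n(\mathcal D)^{1-\alpha}\le\sqrt{40\epsilon}+\sqrt{2\epsilon}.$$

Now (16) gives (17).

Suppose next that $k<b$, so that $\alpha=\frac12$. Let $\mathbf x,\mathbf x'$ be the words of two reliable messages in one code book, and put $a_i=\int(P_{x_i}P_{x_i'})^{1/2}\ge\beta$. Cauchy–Schwarz on the first decoding set and on its complement gives $\prod_ia_i\le2\sqrt{40\epsilon}$. The triangle inequality for the Hellinger distance gives

$$1-a_i\le2(1-a(x_i))+2(1-a(x_i')).$$

By (16), at most one reliable message in each code book has $\sum_i(1-a(x_i))<b/(32\ell)$. It is sent with probability $1/M\le\frac12$, which proves (17).

*Conclusion.* Apply (5) with $g=1-a$ and $\theta=b/(32\ell)$. By (17) and $\delta\le0.1$, the bracket is at least $1-0.005-\frac\pi2(0.625)>0.01$. Then (15) gives $n\mathcal E_0\ge10^{-6}b/(32\ell)$. With $K=6.4\times10^7\ell$,

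$$Kn\mathcal E_0(\rho,p)\ge2b\ge\rho k+b,$$

and (7) follows. ∎

## Appendix C: Proof of Theorem 3

Draw $j$ with probability $\pi_j$. Form $N_j$ disjoint frames of $l_j$ positions, and move all of them by one uniform cyclic shift of the $n$ positions. Independently for each message and frame, place $x_j$ at one uniformly chosen position. All other positions carry $x_0$.

*Reliability.* Fix $j$ and the shift, and drop the index $j$. Treat each frame as one channel use with $l$ equiprobable inputs. Let $\rho=(1-\alpha)/\alpha$ and $u_i=(P_x(Y_i)/P_0(Y_i))^\alpha$, where $Y_1,\dots,Y_l$ are independent with distribution $P_0$. Let $\bar u$ be the average of the $u_i$, and let $a=\mathbb Eu_1=e^{-\lambda_x(\alpha)}$. By symmetry and Jensen's inequality with weight $u_1/a$, the Gallager function of a frame satisfies

$$e^{-\mathcal E_0}=\mathbb E\bar u^{1+\rho}=\mathbb E[u_1\bar u^\rho]\le a\Big(\frac{\mathbb E[u_1\bar u]}a\Big)^\rho=a^{1+\rho}\Big(1+\frac{\mathbb Eu_1^2/a^2-1}l\Big)^\rho.$$

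The ratio $\mathbb Eu_1^2/a^2$ is nondecreasing in $\alpha$ by log-convexity of moments, and it equals $1+v$ at $\alpha=1$. Hence $\mathcal E_0\ge\lambda_x(\alpha)/\alpha-\rho v/l$. Theorem 1 over $N$ frames, together with (8), bounds the error probability by $\epsilon$.

*Detection.* Given $j$ and the shift, the Dx's likelihood ratio is $\prod_{t=1}^{N_j}(1+U_t)$, where $U_t$ is the average of $h_{x_j}(W_i)$ over frame $t$. Under $Q_0^n$ the $U_t$ are independent and centred, with variance $z_j/N_j$. The terms of degree at least two in the product are orthogonal, so their sum has second moment

$$(1+z_j/N_j)^{N_j}-1-z_j\le e^{z_j}-1-z_j.$$

The linear term, averaged over the shift and over $j$, is $\frac1n\sum_iH(W_i)$. The triangle and Cauchy–Schwarz inequalities now bound the variational distance by the right side of (9). ∎

## Appendix D: Proof of Theorem 4

The argument uses the tilted distributions of Shannon, Gallager and Berlekamp [19]. Let $m=\min\{k,b\}$. By enlarging $C_A$, one may assume that $m$ exceeds any given constant depending on $A$. By Markov's inequality and (1), with probability at least $1-2/m$,

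$$P_{\mathbf X}(\mathcal D^c)\le me^{-b},\qquad P_0^n(\mathcal D)\le me^{-k}.\tag{18}$$

Fix such an outcome. Put $\lambda=\sum_i\lambda_{X_i}$ and

$$\theta=\max_{0\le\alpha\le1}\frac{\lambda(\alpha)}{(1-\alpha)k+\alpha b}\le\sum_i\bar\kappa(X_i).$$

Since $2me^{-m}<1$, (18) implies $P_{\mathbf X}\ne P_0^n$, so $\theta>0$. Suppose that $\gamma=1-\theta$ is positive.

By (R1), $\lambda$ is continuous on $[0,1]$ and vanishes at both ends. The maximiser $\alpha$ is therefore interior, and the tangent to $\lambda$ there is the line $s\mapsto\theta((1-s)k+sb)$. The distribution $T=e^{\lambda(\alpha)}P_{\mathbf X}^\alpha(P_0^n)^{1-\alpha}$ satisfies

$$D(T\|P_0^n)=\lambda(\alpha)-\alpha\lambda'(\alpha)=\theta k,\qquad D(T\|P_{\mathbf X})=\lambda(\alpha)+(1-\alpha)\lambda'(\alpha)=\theta b.$$

Under $T$, both log-likelihood ratios have variance at most $|\lambda''(\alpha)|\le A\lambda(\frac12)\le A\max\{k,b\}$.

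These facts are symmetric under exchanging $(P_0^n,\mathcal D,k)$ with $(P_{\mathbf X},\mathcal D^c,b)$, so assume $k\ge b=m$. Data processing gives $T(\mathcal D^c)(b-\log m)\le\theta b+\log2$, and hence

$$T(\mathcal D^c)\le\theta+\frac{\log2m}m.$$

Splitting $\mathcal D$ according to whether $\log(T/P_0^n)$ exceeds $(\theta+\gamma/2)k$, Chebyshev's inequality gives

$$T(\mathcal D)\le\frac{4A}{\gamma^2k}+me^{-\gamma k/2}.$$

Adding the two bounds,

$$\gamma\le\frac{\log2m}m+\frac{4A}{\gamma^2m}+me^{-\gamma m/2}.$$

The right side decreases in $\gamma$. For large $m$ it is below $\gamma_0=2(A/m)^{1/3}$ at $\gamma=\gamma_0$. Hence $\gamma\le\gamma_0$.

It follows that $\sum_i\min\{\bar\kappa(X_i),1\}\ge1-\gamma_0$ with probability at least $1-2/m$. Lemma 2 then gives

$$(1-\gamma_0)\Big(1-5\eta-\frac\pi2\delta-\frac\pi m\Big)\le\int\min\{\bar\kappa,1\}\,d\mu\le\sigma(1+6\sqrt\eta)\sqrt{2\pi n}\,\delta,$$

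which implies (11). ∎

## Appendix E: Proof of Theorem 5

*Reduction to a fixed ratio.* By passing to subsequences, assume that $t=k/(k+b)$ converges to some $t_0\in[0,1]$. Let $g_t(x)$ and $\bar g_t(x)$ be the suprema of

$$\frac{\lambda_x(\alpha)}{(1-\alpha)t+\alpha(1-t)}\tag{19}$$

over $[\frac12,1)$ and over $(0,1)$ respectively. Thus $g_t=(k+b)\kappa$ and $\bar g_t=(k+b)\bar\kappa$. By (R1), $\lambda_x(\alpha)\le\frac12Ad_x\alpha(1-\alpha)$, so

$$2d\le g_t\le\bar g_t\le Ad/2.\tag{20}$$

The function $\lambda_x(\alpha)/(1-\alpha)=-\int_0^1\lambda_x'(\alpha+s(1-\alpha))\,ds$ has derivative in $[0,Ad_x/2]$, and it is at least $2d_x$ for $\alpha\ge\frac12$. Divide the numerator and denominator of (19) by $1-\alpha$. The denominator is then nondecreasing in $\alpha$. So, for $0<\gamma<\frac12$, restricting to $\alpha\le1-\gamma$ loses at most a factor $1+A\gamma/4$. The same argument applies at $\alpha=0$. On $[\gamma,1-\gamma]$, the denominator of (19) is at least $\gamma$ and is 1-Lipschitz in $t$.

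With $g=g_{t_0}$ and $\bar g=\bar g_{t_0}$, it follows that, uniformly in $x$,

$$(k+b)\kappa=(1+o(1))g,\qquad(k+b)\bar\kappa=(1+o(1))\bar g.\tag{21}$$

By (20) and (R2), $\Lambda[g]$ and $\Lambda[\bar g]$ are positive and finite. Now fix a small $\gamma>0$.

*Upper bound.* Let $p$ place masses $p_j$ on finitely many letters $x_j\ne x_0$. Put $h_p=\sum_jp_jh_{x_j}$ and $L=\int g\,dp/\|h_p\|_2$. In Theorem 3, let $\alpha_j$ attain $\kappa(x_j)$ and take

$$N_j=\Big\lceil\frac{(1+\gamma)(k+b)}{g(x_j)}\Big\rceil,\qquad\pi_j=\frac{p_jg(x_j)}{\int g\,dp},\qquad n=\Big\lceil\frac{(1+2\gamma)^2(k+b)^2}{2\pi\delta^2L^2}\Big\rceil.$$

Then $N_j/l_j=O(\delta^2)$. By (21), eventually $N_j\kappa(x_j)\ge1+\gamma/2$. The right side of (8) is then at least $(1+\gamma/2)k-O(\delta^2)\ge k$.

Next, $H/(k+b)\to(1+\gamma)h_p/\int g\,dp$ in $L^2(Q_0)$. The central limit theorem applies to this fixed limit, and first absolute moments converge because second moments are bounded. Cauchy–Schwarz controls the difference from the limit. The first term of (9) is therefore

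$$(1+o(1))\frac{(1+\gamma)(k+b)}{L\sqrt{2\pi n}}\le(1+o(1))\frac{1+\gamma}{1+2\gamma}\,\delta.$$

The second term is $O(\delta^2)$, so (9) eventually holds. Letting $L\to\Lambda[g]$ and $\gamma\to0$, and using (21), proves the upper bound in (12).

*Lower bound.* The convex hull of $\{h_x/\bar g(x):x\ne x_0\}$ consists of the functions $h_p/\int\bar g\,dp$. The element $h^*$ of least norm in its closure thus has norm $1/\Lambda[\bar g]$. By the projection theorem, $f^*=h^*/\|h^*\|_2^2$ satisfies

$$\mathbb E_{Q_0}f^*=0,\qquad\|f^*\|_2=\Lambda[\bar g],\qquad\langle f^*,h_x\rangle\ge\bar g(x)\quad\text{for all }x.$$

This function must be replaced by a bounded one. Enlarge $\mathcal V$ to contain the constants, and let $\Pi$ be the orthogonal projection onto it. Bounded functions are dense and $\mathcal V$ is finite-dimensional, so $\Pi$ has a linear right inverse $\iota$ on $\mathcal V$ whose values are bounded functions.

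Let $f_u$ be $f^*$ clipped to $[-u,u]$, and put $f'=f_u+\iota\Pi(f^*-f_u)$. Then $f'$ is bounded, $f'-f^*\perp\mathcal V$, and $f'\to f^*$ as $u\to\infty$. By (R3),

$$|\langle f'-f^*,h_x\rangle|\le Ad_x\|f'-f^*\|_2.$$

In view of (20), a large fixed $u$ gives a bounded centred function $f'$ with

$$\|f'\|_2\le(1+\gamma)\Lambda[\bar g],\qquad\int f'\,dQ_x\ge(1-\gamma)\bar g(x)\quad\text{for all }x.$$

Take $n=\lfloor(1-3\gamma)^2(k+b)^2/(2\pi\delta^2\Lambda[\bar g]^2)\rfloor$, which tends to infinity, and take $\eta=n^{-1/4}$. By (21), Theorem 4 eventually applies with $f=f'/\|f'\|_2$ and

$$\sigma=(1+o(1))\frac{(1+\gamma)\Lambda[\bar g]}{(1-\gamma)(k+b)}.$$

The left side of (11) tends to $(1-3\gamma)(1+\gamma)/(1-\gamma)<1$, while the right side tends to $1$. Hence eventually no code of this length exists, and $n^*>n$. Letting $\gamma\to0$ proves the lower bound.

*Agreement.* If $t_0=1$, then (19) is nondecreasing in $\alpha$, so $g=\bar g$.

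If $k\ge\omega b$, then $\lambda_x'(\frac12)\ge2d_x(b-k)/(k+b)$. For $\alpha\le\frac12$, concavity gives

$$\lambda_x(\alpha)\le d_x+(\alpha-\tfrac12)\lambda_x'(\tfrac12)\le\frac{2d_x}{k+b}\big((1-\alpha)k+\alpha b\big),$$

so $\kappa=\bar\kappa$. Finally, strict concavity of $\lambda_x$ gives $2d_x\pm\lambda_x'(\frac12)>0$. Thus $\omega$ is well defined, and it is finite for finite $\mathcal X$. ∎
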